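# Representing Positive Functions as Sums of Squares in the Gaussian Hilbert Space

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when a nonnegative linear combination of Gaussians is a kernel Sum of Squares (SoS). For the Gaussian kernel on $\mathbb R^d$, every such function is an SoS, whatever its centers and its zeros, if and only if $d\le2$. In dimension three, a strictly positive combination of 31 Gaussians fails to be one. The same threshold governs learning: the SoS-constrained problem of Bagnell and Farahmand has a solution for every dataset and convex loss if and only if $d\le 2$. We give a representer theorem for this solution and close with examples.

## 1 Introduction

Our aim is to find out what is lost when "nonnegative" is replaced by "sum of squares" in a reproducing kernel Hilbert space (RKHS). Bagnell and Farahmand [1] proposed learning over the cone $\mathcal S$ of sums of squares of a kernel $k$. They placed this cone in the RKHS $\mathcal H'$ of $k^2$ and used the norm of $\mathcal H'$ as the regularizer. They then searched for the solution in $\mathcal S_n=\mathcal H'_n\cap\mathcal S$, where $\mathcal H'_n$ is spanned by the functions $k^2(\cdot,X_l)$ at the data. The space $\mathcal H'_n$ is finite dimensional, like a space of polynomials of bounded degree, so one can ask Hilbert's question about it: *does $\mathcal S_n$ contain every nonnegative function of $\mathcal H'_n$?*

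This question is tied to the existence of their estimator. Marteau-Ferey et al. [11] pointed out that the representer theorem of [1] is incorrect, and proved one for a different problem, in which the operator defining the SoS is penalized. That leaves existence for the original problem undecided, since the argument in [1] takes the closedness of $\mathcal S$ for granted.

The closest results we know are of three kinds. First, there are approximation theorems, for kernel SoS by Marteau-Ferey et al. [11] and Rudi and Ciliberto [13], and for polynomials by Lasserre [9] and Klep et al. [8]. Second, Rudi et al. [14] and Marteau-Ferey et al. [12] give exact decompositions into smooth squares under second order conditions at the zeros. These use compactly supported cutoffs, which the Gaussian RKHS does not contain. Third, there are algebraic certificates. Scheiderer [15] treats nonnegative polynomial functions on compact nonsingular real surfaces, and Dressler and Murray [5] treat exponential sums that are strictly positive on a compact set, using a multiplier.

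In this paper we answer the question for the Gaussian kernel in every dimension, and we settle the existence of the estimator (Section 2.3). In the plane the representation is exact and global. It needs no multiplier, no perturbation, and no condition on the zeros or the centers. The main difficulty is at infinity, where a combination of Gaussians can be exponentially smaller than its terms, while the squares must be entire functions of restricted growth (Section 3). In dimension three, this difficulty produces a counterexample with no zeros at all (Section 4).

## 2 Positive Functions in the Gaussian RKHS

### 2.1 Kernels and Losses

After rescaling, we may take $k(x,x')=e^{-|x-x'|^2/4}$ on $\mathbb R^d$. Let $\mathcal H$ be its RKHS and $\phi$ its feature map, and let $\mathcal H'$ be the RKHS of $k'=k^2$. We set

$$\mathcal S=\{x\mapsto\langle\phi(x),Q\phi(x)\rangle: Q\succeq0\},\qquad \mathcal P=\{f\in\mathcal H':f\ge0\}.$$

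Here $Q$ is Hilbert–Schmidt, so that $\mathcal S\subset\mathcal P$. This convention is immaterial: our constructions give trace class operators, and our counterexample excludes all bounded ones.

Given data $(X_l,Y_l)_{l=1}^n$, let $\mathcal H'_n=\operatorname{span}\{k'(\cdot,X_l)\}$ and $\mathcal S_n=\mathcal H'_n\cap\mathcal S$. Let $L_n(f)=\frac1n\sum_l\ell(X_l,Y_l,f(X_l))$, where $\ell$ is finite, nonnegative, and convex in its last argument. For $\lambda>0$, the problem of [1] is

$$\inf_{f\in\mathcal S}\ L_n(f)+\lambda\|f\|_{\mathcal H'}^2.\tag{1}$$

### 2.2 Sums of Squares of Entire Functions

On $\mathbb C^d$ we write $z\cdot w=\sum z_jw_j$ and $g^*(z)=\overline{g(\bar z)}$, and we call $g$ *real* if $g=g^*$. Thus $gg^*$ is always a sum of two real squares. The letters $c,C$ denote positive constants that may change from line to line.

Let $\mathcal A_\tau$ be the space of real entire functions with $|h(z)|\le Ce^{\tau|z|^2}$, and define

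$$\Sigma_\tau=\Big\{\sum_{i\ge1}g_i^2:\ g_i\text{ real entire},\ \sum_i|g_i(z)|^2\le Ce^{\tau|z|^2}\Big\},\qquad\Sigma=\bigcap_{\tau>0}\Sigma_\tau.$$

These are convex cones, and $\Sigma_\tau\Sigma_{\tau'}\subset\Sigma_{\tau+\tau'}$. An integral of real squares with the same bound also lies in $\Sigma_\tau$, by Parseval's identity in the integration variable.

The elements of $\mathcal H$ are the functions $e^{-|x|^2/4}g(x)$ with $g$ real entire and finite squared norm $(2\pi)^{-d}\int_{\mathbb C^d}|g|^2e^{-|z|^2/2}$. Associate with $f$ the function $F=e^{|x|^2/2}f$. If $F\in\Sigma_\tau$ for some $\tau<1/2$, then $f\in\mathcal S$ with $Q$ of trace class. Conversely, if $f$ is represented by a bounded $Q\succeq0$, expanding $Q^{1/2}\phi$ in an orthonormal basis gives $F\in\Sigma_{1/2}$.

Let $\gamma_a(z)=(a/\pi)^{d/2}e^{-az\cdot z}$, so that $\gamma_a*\gamma_b=\gamma_{ab/(a+b)}$. If $0\le m(t)\le Ce^{C|t|}$, then $m*\gamma_a\in\Sigma_a$. We also fix a real Schwartz function $\kappa$ whose Fourier transform has compact support and equals 1 near 0, and set $\kappa_\Lambda=\Lambda^d\kappa(\Lambda\,\cdot)$.

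The first lemma localizes the familiar device of bounding a function by the $L^1$ norm of its Fourier transform, cf. Woodworth et al. [17].

**Lemma 1.** *Let $h\in\mathcal A_\tau$ and $\gamma=\gamma_{4\tau}$. Define*

$$V(t,\xi)=\frac{1}{(2\pi)^d\|\gamma\|_2^2}\int h(x)\gamma(x-t)e^{-i\xi\cdot x}dx,\qquad m_h(t)=\int|V(t,\xi)|\,d\xi.$$

*Then $h+m_h*\gamma\in\Sigma_{9\tau}$, and*

$$|V(t,\xi)|\le C\exp\big(4\tau|t|^2/3-|\xi|^2/(20\tau)\big).\tag{2}$$

*Proof.* Shifting the contour to $\mathbb R^d-i\xi/(10\tau)$ gives (2). Apply Fourier inversion, multiply by $\gamma(x-t)$, integrate over $t$, and take real parts. This yields

$$h(x)+(m_h*\gamma)(x)=\iint2|V|\,\gamma(x-t)\cos^2\frac{\xi\cdot x+\arg V}{2}\,dt\,d\xi.$$

The right side is an integral of real squares. At $z=x+iy$, the integral of their moduli is at most $2\iint|V||\gamma(z-t)|e^{|\xi\cdot y|}\le Ce^{2\tau|x|^2+9\tau|y|^2}$. □

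Call $H$ *moderate* if on $\mathbb R^d$ we have $H>0$ and $|\partial^\alpha H|\le C_\alpha H$ for every $\alpha$. Such a function satisfies $H(x+v)\le e^{C|v|}H(x)$.

**Lemma 2.** *Every moderate $H\in\mathcal A_\tau$ belongs to $\Sigma_{9\tau}$.*

*Proof.* Let $m=cH*\gamma_{4\tau/3}$ and $\gamma=\gamma_{4\tau}$. Both $m$ and $m*\gamma=cH*\gamma_\tau\in\mathcal A_\tau$ are moderate and comparable to $H$ on $\mathbb R^d$. Choose $c$ so that $m*\gamma\le H/2$. Then $u=\sqrt{H-m*\gamma}$ satisfies $|\partial^\alpha u|\le C_\alpha\sqrt H$.

Put $g=u*(\kappa_\Lambda e^{-\tau z\cdot z/4})\in\mathcal A_{\tau/2}$. Since

$$|\partial^\alpha u(x-v)e^{-\tau|v|^2/4}-\partial^\alpha u(x)|\le C_\alpha|v|\sqrt{H(x)},$$

we have $|\partial^\alpha(g-u)|\le C_\alpha\sqrt H/\Lambda$. Hence $h=H-m*\gamma-g^2\in\mathcal A_\tau$ satisfies $|\partial^\alpha h|\le C_\alpha H/\Lambda$. Integrating by parts $d+1$ times in $V$ gives $m_h\le CH/\Lambda$, which is at most $m$ for large $\Lambda$. Now

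$$H=g^2+(h+m_h*\gamma)+(m-m_h)*\gamma\in\Sigma_{9\tau}.\qquad\square$$

### 2.3 Representation and Representer Theorems

Let $\mathcal E$ be the class of functions $F(z)=\int e^{z\cdot\xi}d\mu(\xi)$, where $\mu$ is a finite real measure with compact support whose negative part has finite support. If $f\in\mathcal H'_n$, then $e^{|x|^2/2}f\in\mathcal E$.

**Theorem 3 (Representation Theorem).**

*(a) If $d\le2$, every $F\in\mathcal E$ that is nonnegative on $\mathbb R^d$ belongs to $\Sigma$. In particular, $\mathcal S_n=\mathcal H'_n\cap\mathcal P$ for every dataset.*

*(b) If $d\ge3$, there are 31 points and a strictly positive $f\in\mathcal H'_{31}$ such that $e^{|x|^2/2}f$ belongs to no $\Sigma_\tau$. In particular, $f\notin\mathcal S$.*

We prove (a) in Section 3 and (b) in Section 4. We first derive the consequence for learning. The appearance of a multiplier measure on the zero set is familiar from positive splines, cf. Utreras [16].

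**Theorem 4 (Representer Theorem).** *The objective of (1) has a unique minimizer $f^\star$ over $\mathcal P$, and*

$$f^\star=\sum_{l=1}^n\alpha_lk'(\cdot,X_l)+\int k'(\cdot,\xi)\,d\pi(\xi),$$

*where $\pi\ge0$ is supported on a compact set of zeros of $f^\star$. The infimum in (1) equals the objective at $f^\star$. If $d\le2$, then $f^\star$ is the unique solution of (1). If $d\ge3$, then for the squared loss and every $\lambda>0$ there is a dataset for which (1) has no solution.*

*Proof.* (Representation) The objective is continuous and strongly convex, and $\mathcal P$ is a closed convex cone. So $f^\star$ exists and is unique. Optimality gives a subgradient $2\lambda u$, with $u=f^\star-\sum_l\alpha_lk'(\cdot,X_l)$, that lies in the dual cone of $\mathcal P$ and is orthogonal to $f^\star$.

By the bipolar theorem, $u$ is a norm limit of functions $u_j=e^{-|x|^2/2}\int e^{x\cdot\xi}d\nu_j$ with $\nu_j\ge0$ finitely supported. Pointwise convergence bounds each exponential moment of $\nu_j$ uniformly in $j$. Hence a subsequence converges weakly to a measure $\nu\ge0$ with $u=e^{-|x|^2/2}\int e^{x\cdot\xi}d\nu$. For $F^\star=e^{|x|^2/2}f^\star$ we have $\int F^\star d\nu\le\lim\langle u_j,f^\star\rangle=0$, so $F^\star$ vanishes on $\operatorname{supp}\nu$.

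Suppose that $\xi_j\in\operatorname{supp}\nu$, $|\xi_j|\to\infty$, and $\xi_j/|\xi_j|\to\theta$. Let $R=\max_l|X_l|$. Then $\nu$ charges a ball on which $\theta\cdot\xi>R+2$. For large $j$ this gives $F^\star(\xi_j)\ge ce^{(R+1)|\xi_j|}-Ce^{R|\xi_j|}>0$, a contradiction. So the support is compact, and we take $\pi=e^{|\xi|^2/2}\nu$.

(Value and Existence) We have shown that $F^\star\in\mathcal E$, say with measure $\mu$. If $\mu=0$, then $f^\star=0\in\mathcal S$. Otherwise $F^\star+\varepsilon\int e^{z\cdot\xi}d|\mu|$ is moderate for every $\varepsilon>0$, so it lies in $\Sigma$ by Lemma 2. Thus $f^\star$ is in the closure of $\mathcal S$. The two infima agree, and (1) has a solution exactly when $f^\star\in\mathcal S$. For $d\le2$ this holds by Theorem 3(a).

(Nonexistence) Let $f=\sum_l\alpha_lk'(\cdot,X_l)$ be the function of Theorem 3(b), and set $Y_l=f(X_l)+n\lambda\alpha_l$. For the squared loss, the gradient of the objective vanishes at $f$. So $f^\star=f\notin\mathcal S$. □

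For small $\lambda$, all the labels in this last dataset are positive.

## 3 Construction in the Plane

We first reduce membership in $\Sigma$ to a factorization on distant complex balls. We then establish that factorization for functions in $\mathcal E$, once their repeated factors are removed. A function has *exponential type* if $|F(z)|\le Ce^{C|z|}$.

### 3.1 A Local-Global Principle

We use two classical facts about a nonnegative real analytic germ at $a\in\mathbb R^2$. It is a sum of two squares of analytic germs (Bochnak and Risler [3]). If $a$ is an isolated zero, the germ is bounded below by a power of $|x-a|$ (Łojasiewicz's inequality).

**Proposition 5.** *Let $F$ be real entire of exponential type on $\mathbb C^2$, and nonnegative on $\mathbb R^2$ with finitely many real zeros. Suppose there is $K>0$ with the following property. For every $r>0$ and every sufficiently large $t\in\mathbb R^2$, some holomorphic $g_t$ satisfies*

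$$F-e^{-K|t|}=g_tg_t^*,\qquad|g_t|\le e^{K|t|}\qquad\text{on }\{z\in\mathbb C^2:|z-t|<r\}.\tag{3}$$

*Then $F\in\Sigma$.*

It is essential that $K$ does not depend on $r$. Gluing local squares goes back to Fefferman and Phong [7], and the last step below is modeled on Scheiderer's local-global arguments [15].

*Proof.* Fix $\varepsilon>0$. We show that $F\in\Sigma_{O(\varepsilon)}$, where the constant in $O(\varepsilon)$ depends only on the number of real zeros of $F$. All other constants may depend on $\varepsilon$.

(Gluing) Let $r=880K/\varepsilon$ and $\psi(z)=\operatorname{sinc}(20z_1/r)\operatorname{sinc}(20z_2/r)$, where $\operatorname{sinc}\zeta=\sin\zeta/\zeta$. For $|t|\ge T$, with $T$ large, put

$$M=e^{2K|t|},\qquad N=\lceil10K|t|\rceil\le11K|t|,\qquad c_N=\Big(\int_{\mathbb R^2}\psi^{2N}\Big)^{-1}=O(N).$$

For real $s$ with $|s-t|\le|t|/2$, let $s'\in\mathbb Z^2$ be its rounding. Use (3) at $s'$ with radius $r+1$, and let $p=p_{s,t}$ be the Taylor polynomial of $g_{s'}$ at $s$ of degree $N-1$. Define

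$$\sigma_t(z)=c_N\int_{|s-t|\le|t|/2}\psi(z-s)^{2N}\Big(p(z)p^*(z)+e^{-K|s'|}-e^{-2K|t|}\Big)ds,$$

$$\sigma(z)=\int_{|t|\ge T}\gamma_\varepsilon(z-t)\,\sigma_t(z)\,dt.$$

Both are integrals of real squares, because $|s'|\le2|t|$. With $z=x+iy$ and $\rho=|z-s|/r$, Cauchy's estimates and the definition of $\psi$ give

$$|p|,|p^*|\le NM\max(1,\rho)^N,\qquad|\psi(z-s)|\le e^{40|y|/r}\min\big(1,\tfrac1{14\rho}\big).\tag{4}$$

The squares in $\sigma_t$ therefore have total modulus at most $Ce^{5K|t|+\varepsilon|t||y|}$. Integrating against $|\gamma_\varepsilon(z-t)|$ shows that $\sigma\in\Sigma_{2\varepsilon}$.

Now let $z=x$ be real with $|x-t|\le|t|/4$. All $s$ with $\rho\le1/e$ lie in the domain of integration, and for them $|p-g_{s'}|\le2Me^{-N}$. For $\rho\ge1/e$, (4) gives $|\psi|\max(1,\rho)\le1/e$. Hence

$$\sigma_t(x)-F(x)+e^{-2K|t|}=O(|t|^5M^2e^{-N})=O(e^{-5K|t|}).$$

The remaining $t$ have $|t|<T$ or $|x-t|\ge|x|/5$, and the Gaussian weight makes their contribution $O(e^{-c|x|^2})$. Consequently

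$$h=F-\sigma-e^{-2K|\cdot|}*\gamma_\varepsilon\in\mathcal A_{2\varepsilon},\qquad|h(x)|\le Ce^{-5K|x|}\quad\text{on }\mathbb R^2.$$

(Absorbing the Error) Apply Lemma 1 to $h$, with $\gamma=\gamma_{8\varepsilon}$. Use $|V|\le Ce^{-5K|t|}$ for $|\xi|\le C(1+|t|)$, and use (2) for larger $\xi$. This gives $m_h(t)\le C(1+|t|)^2e^{-5K|t|}$. On the other hand, $e^{-2K|\cdot|}*\gamma_\varepsilon=m*\gamma$ with $m=e^{-2K|\cdot|}*\gamma_{8\varepsilon/7}\ge ce^{-2K|\cdot|}$. So $m_0=\min(m-m_h,\gamma)$ equals $\gamma$ outside a compact set. We obtain

$$F=\big[\sigma+(h+m_h*\gamma)+(m-m_h-m_0)*\gamma\big]+m_0*\gamma=\sigma_1+\gamma_{4\varepsilon}H_1.$$

Here the bracket $\sigma_1$ lies in $\Sigma_{O(\varepsilon)}$, and $H_1\in\mathcal A_{O(\varepsilon)}$. Since $\gamma*\gamma=\gamma_{4\varepsilon}$, the function $H_1-1$ is Schwartz on $\mathbb R^2$.

(Restoring Nonnegativity) Let $Z$ be the real zero set of $F$, or a single point if that set is empty. Take a ball containing $Z$ outside which $H_1>0$. With $q_a=5\varepsilon(z-a)\cdot(z-a)$, define

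$$\omega=\prod_{a\in Z}\Big(e^{-q_a}\sum_{j\ge J}\frac{q_a^j}{j!}\Big).$$

For every $J$, we have $\omega\in\Sigma_{11|Z|\varepsilon}$, and $0\le\omega\le\min(1,\prod_aq_a^J/J!)$ on $\mathbb R^2$. By Łojasiewicz's inequality, $\omega\sigma_1\le F/2$ on the ball when $J$ is large. Therefore

$$H=\frac{F-\omega\sigma_1}{\gamma_{4\varepsilon}}=\frac{(1-\omega)F}{\gamma_{4\varepsilon}}+\omega H_1$$

is positive on $\mathbb R^2\setminus Z$. It lies in $\mathcal A_{O(\varepsilon)}$, and $H-1$ is Schwartz. It remains to prove that $H\in\Sigma_{O(\varepsilon)}$.

(Removing the Zeros) Let $q$ be the monic univariate polynomial with simple roots at the coordinates of the points of $Z$. Put $u=q(z_1)^I$, $v=q(z_2)^I$, and $W=u^2+v^2$. The real zeros of $W$ form a finite grid $Z'\supset Z$. For large $I$, the function $H-W$ is nonnegative near $Z'$, so it is locally a sum of two analytic squares. By interpolation, there are real polynomials $A,B$ such that $H-W-A^2-B^2$ vanishes to order $6I$ on $Z'$.

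Divide this function by $u^3$ in $z_1$, and the remainder by $v^3$ in $z_2$. The final remainder is zero by uniqueness of Hermite interpolation on a grid. Thus

$$H=A^2+B^2+u^2(1+ur_1)+v^2(1+vr_2).$$

The quotients $r_1,r_2$ are built from divided differences at real nodes. So they lie in $\mathcal A_{O(\varepsilon)}$, and all their derivatives grow at most polynomially on $\mathbb R^2$. Let $E=\frac12(1-u^2r_1^2-v^2r_2^2)$. The identity

$$1+ur_1=E+\tfrac12(1+ur_1)^2+\tfrac12v^2r_2^2$$

and its counterpart for $1+vr_2$ give $H=\sigma_2+WE$, with $\sigma_2\in\Sigma_{O(\varepsilon)}$ and $E=1/2$ on $Z'$. For any function $w$, it follows that

$$H=(1-Ww)^2\sigma_2+WH_w,\qquad H_w=(1-Ww)^2E+w(2-Ww)H.\tag{5}$$

Choose a smooth $\chi\ge0$ that is positive on $Z'$ and compactly supported in $\{E>0\}$. For $w_0=1/(W+\chi)$ we get

$$H_{w_0}=\frac{\chi^2E+(W+2\chi)H}{(W+\chi)^2}>0\quad\text{on }\mathbb R^2.$$

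This function equals $H/W$ outside a compact set. So it is moderate and comparable to $(1+|x|)^{-\deg W}$.

Finally, let $w=w_0*\kappa_\Lambda$, which is real entire of exponential type. Since $|\partial^\alpha w_0|\le C_\alpha(1+|x|)^{-|\alpha|}$, the Fourier transform of $w_0$ agrees with a Schwartz function outside the unit ball. Hence $w-w_0$, and with it $H_w-H_{w_0}$, tends to zero in the Schwartz topology as $\Lambda\to\infty$. For large $\Lambda$, the function $H_w\in\mathcal A_{O(\varepsilon)}$ is therefore moderate. Lemma 2 and (5) finish the proof. □

### 3.2 Repeated Factors

A function in $\mathcal E$ may vanish along curves. The next lemma removes them without losing control of the growth.

**Lemma 6.** *Let $d=2$, and let $F\in\mathcal E$ be nonnegative and not identically zero. Then $F=G^2F_1$, where $G$ and $F_1$ are real entire of exponential type, and $F_1$ vanishes to order one along each component of its complex zero set. Moreover, $F_1\ge0$ on $\mathbb R^2$ and its real zeros are isolated.*

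*Proof.* After a translation and a normalization, $F(0)=1$. Write the divisor of $F$ as $2D+D_1$, with $D\ge0$ and $D_1$ reduced. By the theorem of Lelong and Stoll [10, Chapter 3], a nonnegative divisor dominated by that of an entire function of order at most one is itself the divisor of such a function.

Let $\Psi$ be such a function for $D$ or for $D_1$. Multiplying by the exponential of an affine function, we arrange that $\Psi(0)=1$ and $\nabla\Psi(0)=0$. Hadamard's theorem on each complex line then gives

$$\Psi(\zeta v)=\prod_j(1-\zeta/\zeta_j)e^{\zeta/\zeta_j}.$$

So $\Psi$ is determined by its divisor, and is therefore real. The two functions obtained satisfy $F=e^{\nabla F(0)\cdot z}G^2F_1$, and we absorb the exponential into $G$.

Let $v$ be a real unit vector. Uniformly in $v$, we have $|F(\zeta v)|\le Ce^{C|\operatorname{Re}\zeta|}$, and $|F(\zeta v)|\ge1/2$ for $|\zeta|\le2c$. Jensen's formula shows that there are at most $CR$ zeros in $|\zeta|\le R$. The Blaschke condition in the right and left half-planes, with base points $\pm c$, gives $\sum_j|\operatorname{Re}(1/\zeta_j)|\le C$. Both bounds pass to the zeros of $\Psi(\zeta v)$, which are symmetric under conjugation. Thus, for $|\zeta|=R$,

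$$\log|\Psi(\zeta v)|\le\sum_{|\zeta_j|\le2R}\log\Big(1+\frac R{|\zeta_j|}\Big)+R\Big|\sum_{|\zeta_j|\le2R}\frac1{\zeta_j}\Big|+\sum_{|\zeta_j|>2R}\frac{R^2}{|\zeta_j|^2}\le CR.$$

The homogeneous Taylor term of $\Psi$ of degree $j\ge1$ is therefore at most $(C/j)^j$ on the real unit circle. Its coefficients in the variables $z_1\pm iz_2$ are Fourier coefficients on that circle, so they obey the same bound. Hence $\Psi$ has exponential type.

By continuity, $F_1\ge0$. Its real zeros are then singular points of a reduced complex curve, and these are isolated. □

### 3.3 Separation of Zeros

In the rest of Section 3, $x$ and $y$ denote the two complex coordinates.

**Lemma 7.** *Let $\Phi(x,y)=\int e^{-sx+\xi y}d\mu(s,\xi)$ belong to $\mathcal E$, with $\mu$ supported in $\{s\ge0\}$. Suppose that $\Phi_0(y)=\int_{s=0}e^{\xi y}d\mu$ has a zero of finite order $q$ at a real point. Then there are a disc $\Delta$ about that point and a constant $K_2>0$ with the following property. For every $r$, over the half-strip where $|\operatorname{Im}x|<r$ and $X=\operatorname{Re}x$ is sufficiently large, the zeros of $\Phi$ with $y\in\Delta$ form at most $q$ holomorphic graphs $y=y_j(x)$, at mutual distance at least $e^{-K_2X}$.*

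*Proof.* Translate the zero to the origin. Choose $\Delta$ so that $\Phi_0$ and $\Phi_0'$ have no zeros in $\overline\Delta\setminus\{0\}$. As $X\to\infty$, we have $\Phi\to\Phi_0$ locally uniformly in $y$. The case $q=1$ follows at once, so assume $q\ge2$. A *level* is a point in the support of the $s$-marginal of $|\mu|$.

(Finitely Many Levels) We use a standard form of the Newton–Puiseux theorem. Let $\mathcal O$ be the ring of germs, on right half-planes, of functions $\varphi(e^{-\beta_1x},\dots,e^{-\beta_px})$. Here $p$ and the $\beta_i>0$ are arbitrary, and $\varphi$ is a convergent complex power series. Each element expands in exponentials $e^{-\beta x}$, with finitely many exponents below any bound.

A nonzero element is its leading term times a unit of $\mathcal O$, because the monomials of higher weight generate a finitely generated ideal. So $\mathcal O$ is a valuation ring with residue field $\mathbb C$ and value group $\mathbb R$. It is Henselian by the implicit function theorem. A Henselian valued field with divisible value group and algebraically closed residue field of characteristic zero is algebraically closed [6]. Thus monic polynomials over $\mathcal O$ split over $\mathcal O$.

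If there are finitely many levels, Weierstrass preparation shows that the zeros $y_j(x)$ lie in $\mathcal O$. The difference of two distinct zeros is asymptotic to a nonzero multiple of some $e^{-\beta x}$, which proves the claim.

(Critical Values) Otherwise, let $s_*$ be the least accumulation point of the levels. We claim that, for $X$ large in the half-strip,

$$|\Phi(x,y)|\ge e^{-(s_*+1)X}\quad\text{whenever }y\in\Delta\text{ and }\partial_y\Phi(x,y)=0.\tag{6}$$

Take $b\ge0$ with finitely many levels in $[0,b]$. Write $\Phi=\Phi^b+\Theta$, where $\Phi^b$ is the part with $s\le b$. By the previous step, the $q-1$ critical points of $\Phi^b(x,\cdot)$ in $\Delta$ lie in $\mathcal O$, and so do the corresponding critical values $v_j(x)$.

For fixed $x$, follow a critical point $y(\theta)\in\Delta$ of $\Phi^b+\theta\Theta$ from $\theta=1$ to $\theta=0$. It is a root of a monic polynomial with coefficients analytic in $\theta$, so the path can be taken continuous and piecewise analytic. Differentiating the critical value along the path gives, for some $j$,

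$$\Phi(x,y(1))=v_j(x)+\int_0^1\Theta(x,y(\theta))\,d\theta.\tag{7}$$

Also $y(\theta)\to0$ uniformly as $X\to\infty$.

Suppose first that $[0,s_*]$ contains finitely many levels. Take $b=s_*$ and $R(X)=\int_{s>s_*}e^{-sX}d|\mu|$. Then $R=o(e^{-s_*X})$, while $Re^{\beta X}\to\infty$ for every $\beta>s_*$. The mass in this integral concentrates just above $s_*$, where $\mu$ is positive. Since $\operatorname{Im}x$ is bounded, the integral in (7) equals $e^{-is_*\operatorname{Im}x}R(1+o(1))$. The ratio $|v_j|/R$ tends either to $0$ or to $\infty$. So (7) has modulus at least $R/2$, which gives (6).

Suppose instead that there are levels $0=s_0<s_1<\cdots$ increasing to $s_*$. Along the path, $|\Phi_0'(y)|\le Ce^{-s_1X}$, so $|y|\le Ce^{-\beta X}$ with $\beta=s_1/(q-1)$. Choose $b<s_*$ such that $b+\beta>s_*$ and no negative atom has its level in $(b,s_*)$. Then (7) equals

$$v_j(x)+\sum_{s_i>b}c_ie^{-s_ix}+O(e^{-s_*X}),\qquad c_i=\mu(\{s=s_i\})>0.$$

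The $c_i$ are summable, and $v_j$ has only finitely many exponents below $s_*$. So there is a least exponent below $s_*$ whose coefficient does not cancel. That term dominates, and (6) follows again.

(Separation) By (6) the zeros are simple, so they form holomorphic graphs. If two of them are at distance $\delta$, then $|\partial_y\Phi|\le C\delta$ at either one. On $\Delta$, the function $|\partial_y\Phi|$ is comparable to the product of the distances to the $q-1$ critical points. Some critical point therefore lies within $C\delta^{1/(q-1)}$ of that zero, and there $|\Phi|\le C\delta^{1/(q-1)}$. By (6), we may take $K_2=(q-1)(s_*+1)+1$. □

### 3.4 Factorization at Infinity

*Proof of Theorem 3(a).* Adding a dummy variable reduces $d=1$ to $d=2$. Let $F\not\equiv0$ have measure $\mu$, and write $F=G^2F_1$ as in Lemma 6. We verify (3) for $F_1$. This also makes $F_1$ positive outside a compact set, so its real zeros are finite in number. Proposition 5 then gives $F_1\in\Sigma$, and hence $F\in\Sigma$.

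(Exceptional Directions) Given a unit vector $\theta$, use rotated coordinates with $\theta=(1,0)$, and let $b=\max\{\xi_1:\xi\in\operatorname{supp}\mu\}$. Then $\Phi=e^{-bx}F$ has the form considered in Lemma 7, and its limit $\Phi_0$ is nonnegative on $\mathbb R$. Call $\theta$ *exceptional* if the line $\xi_1=b$ contains a negative atom.

Such an atom has positive mass on both sides of it along the line. Otherwise the outermost negative atom would make $\Phi_0$ negative near $+\infty$ or $-\infty$. It follows that the atom lies on only one supporting line, so there are finitely many exceptional directions. It also follows that $\Phi_0(y)>0$ for large real $|y|$, so $\Phi_0$ has finitely many real zeros.

Let $q$ and $K_2$ bound the orders and the constants of Lemma 7 over all these zeros and directions. Choose $A$ with $\operatorname{supp}\mu\subset\{|\xi|\le A\}$ and $|G|,|F_1|\le Ce^{A|z|}$. Set

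$$K_1=3A+1,\qquad K=K_1+qK_2+1.$$

Fix $r$. It suffices to show that every sequence $t\to\infty$ in $\mathbb R^2$ has a subsequence along which (3) holds.

(Limits) We may assume that $t/|t|\to\theta=(1,0)$. Let $P_t=\int e^{t\cdot\xi}d|\mu|$. The probability measures $e^{t\cdot\xi}|\mu|/P_t$ concentrate on the line $\xi_1=b$. If their mass on the negative atoms tends to zero, then along a subsequence

$$F(t+(x,y))/P_t\longrightarrow e^{bx}F_0(y)\quad\text{locally uniformly on }\mathbb C^2.\tag{8}$$

Here $F_0$ is the Laplace transform of a probability measure, so it has no real zeros.

Otherwise some negative atom $a$ keeps a positive share of the mass along a subsequence, and $\theta$ is exceptional. The mass on both sides of $a$ gives $ce^{c|t_2|}\le P_te^{-t\cdot a}\le C$. So we may assume $t_2\to y_\infty$. Then (8) holds with $P_t$ replaced by $e^{bt_1}$ and with $F_0=\Phi_0(\cdot+y_\infty)$. In both cases $F_0\not\equiv0$, and the normalizing factor is at least $ce^{-A|t|}$.

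(Splitting the Zeros) Center the coordinates at $t$. Work on the bidisc $|x|<r$, $|y|<r'$, where $r'\ge r$ and $F_0\neq0$ on $|y|=r'$. Surround the zeros of $F_0$ in $|y|<r'$ by disjoint discs of a common small radius. For large $t$, (8) shows that $|F_1|=|F|/|G|^2\ge e^{-K_1|t|}$ outside the concentric discs of half that radius. Put $\eta=e^{-K|t|}$. By Rouché's theorem, $F_1-\eta$ has as many zeros in $y$ as $F_1$ in each disc, and it has none outside them.

A disc with a real center occurs only in the exceptional case, where Lemma 7 applies. Since its divisor is reduced, $F_1$ is there a unit times a product of at most $q$ distinct factors $y-y_j(x)$. The $y_j$ are at mutual distance at least $\delta=e^{-K_2(|t|+r)}$. By the minimum principle, the unit has modulus at least $ce^{-K_1|t|}$. Hence

$$|F_1|\ge ce^{-K_1|t|}(\delta/3)^q>\eta\quad\text{on }|y-y_j(x)|=\delta/3.$$

So the zeros of $F_1-\eta$ in this disc are holomorphic graphs $\tilde y_j(x)$ with $|\tilde y_j-y_j|<\delta/3$. For real $x$, no $y_j(x)$ is real, because $F_1\ge0$ cannot have a simple real zero. Its conjugate is another zero, so $|\operatorname{Im}y_j(x)|\ge\delta/2$. Therefore $\operatorname{Im}\tilde y_j$ has a constant nonzero sign on $-r<x<r$.

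(Factorization) Let $\Pi(x,y)$ be the monic polynomial in $y$ whose roots are the $\tilde y_j$ of positive sign, together with the zeros of $F_1-\eta$ in the discs centered in the upper half-plane. Its coefficients are holomorphic in $x$. The product $\Pi\Pi^*$ is the Weierstrass polynomial of $F_1-\eta$ for real $x$, and hence for all $x$.

Thus $U=(F_1-\eta)/(\Pi\Pi^*)$ is real, holomorphic, and zero-free on the bidisc. It is positive at real points, since it is positive near $y=r'$. The degree of $\Pi$ is bounded and its roots stay away from $|y|=r'$, so the maximum principle gives $|U|\le Ce^{K_1|t|}$. For large $t$, the function $g_t=\Pi\sqrt U$ satisfies (3). □

## 4 Illustrations

We begin with the counterexample. Let

$$M(u,v,w)=u^4v^2+u^2v^4-u^2v^2w^2+w^6.$$

The arithmetic-geometric mean inequality gives $M\ge\frac23w^6$. The polynomial $M(u,v,1)$ is the variant of Motzkin's example due to Berg et al. [2], and it is not a sum of squares of polynomials. Rescaling such polynomials to obstruct smooth decompositions is a known idea, cf. Bony et al. [4]. Here the rescaling takes place at infinity.

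*Proof of Theorem 3(b).* Define

$$F(x)=M(e^{x_1}-1,\ e^{x_2}-1,\ e^{-x_3}).$$

This is a strictly positive combination of 31 exponentials, so $f=e^{-|x|^2/2}F$ lies in the corresponding space $\mathcal H'_{31}$. Suppose that $F=\sum g_i^2\in\Sigma_\tau$. Regard $g=(g_i)$ as an $\ell^2$-valued map, and set any further coordinates to zero.

Let $t\to+\infty$, $\delta=e^{-t}$, and $N=\lceil(\tau+1)t^2\rceil$. On the complex ball of radius 4 we have $\|g(\cdot,\cdot,t)\|\le Ce^{\tau t^2/2}$. Its Taylor polynomial $p_t$ of degree $N$ therefore approximates it within $Ce^{-t^2}$ on $[-1,1]^2$. On that square $\|g\|^2=F\le C$, so $\|p_t\|\le C$. Markov's inequality, applied to scalar projections, bounds the fourth derivatives of $p_t$ by $CN^8$. If $q_t$ is the part of $p_t$ of degree at most three, then for fixed real $u,v$,

$$\|g(\delta u,\delta v,t)-q_t(\delta u,\delta v)\|\le CN^8\delta^4+Ce^{-t^2}=o(\delta^3).$$

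Since $\delta^{-6}F(\delta u,\delta v,t)\to M(u,v,1)$, the polynomials $\|\delta^{-3}q_t(\delta u,\delta v)\|^2$ converge pointwise to $M(u,v,1)$. Each is a sum of squares of cubics, and these form a closed cone. This is a contradiction. □

In the plane, by contrast, the polynomial obstruction disappears. The next result needs none of the perturbation used in [8, 9], and it applies to Motzkin's polynomial.

**Corollary 8.** *Every nonnegative polynomial $F$ on $\mathbb R^2$ belongs to $\Sigma$. Hence $e^{-|x|^2/2}F\in\mathcal S$.*

*Proof.* After removing square factors, rotating, and scaling, we may assume that $F(x,y)$ is nonconstant, square-free, and monic in $y$. It then has finitely many real zeros. Its discriminant in $y$ is a nonzero polynomial, so for large $|x|$ its roots are bounded by $|x|^C$ and separated by $|x|^{-C}$. If $|t_1|$ is large, the Rouché argument of Section 3.4 gives $F-e^{-|t|}=\Pi\Pi^*$ on $|z-t|<r$. If $t_1$ is bounded and $|t_2|$ is large, then $F-e^{-|t|}$ has no zeros on that ball, and we take its square root. So (3) holds with $K=1$. □

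Finally, the finite models $\sum_{i,j}B_{ij}k(\cdot,Z_i)k(\cdot,Z_j)$ with $B\succeq0$, used in [11, 13], cannot replace $\mathcal S$ in Theorem 3(a). Suppose that $f=\sum_l\alpha_lk'(\cdot,X_l)$ has this form, and that the $X_l$ are linearly independent over $\mathbb Q$, as holds for almost all data. Then $\sum_l\alpha_le^{-|X_l|^2/2}e^{x\cdot X_l}$ is a finite sum of squares of real exponential sums. This identity survives the substitution $e^{x\cdot\xi}\mapsto e^{s\varphi(\xi)}$ for any $\mathbb Q$-linear $\varphi:\mathbb R^d\to\mathbb R$. Take $\varphi(X_j)=1$ and $\varphi(X_l)=0$ for $l\ne j$, and let $s\to\infty$. This gives $\alpha_j\ge0$. For such data, the finite models contain only the expansions with nonnegative coefficients, however the $Z_i$ are chosen.

## 5 Future Work

Our construction uses countably many squares, and we do not know whether an operator of finite rank always suffices in the plane. It also gives no explicit bound on the trace of $Q$. Such a bound, in terms of the centers and the zeros, would relate (1) quantitatively to the estimators of [11]. For $d\ge3$, it would be useful to know whether the datasets without a solution can have positive probability. The corresponding threshold for other analytic kernels also remains to be found.
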